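# DAMPED CENTRAL PATHS OF FINITE LENGTH FOR LINEARLY CONSTRAINED CONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized central paths of Qian, Liao, Sun, and Zhu converge for every solvable, strictly feasible, linearly constrained program with a $C^3$ convex objective, but they can be infinitely long. We multiply the Hessian term in their ordinary differential equation (ODE) by a factor $\theta\in[0,1]$. We also allow any separable $C^3$ barrier whose kernel $\phi$ has $\phi''(s)$ nonincreasing and $s^2\phi''(s)$ nondecreasing. We prove that the trajectories have finite length for all such programs if and only if $\theta<1$ and $\int_0^1\sqrt{\phi''}<\infty$. No nondegeneracy, error bound, or Łojasiewicz inequality is assumed. In fixed dimension $n\ge2$, the worst-case normalized length has exact order $(1-\theta)^{-1/2}$ as $\theta\to1$. For bounded power barriers, $0<\theta<1$, and objectives convex and $C^3$ on the whole space, Euler's method with a sufficiently small constant step also has finite length. The proofs rest on a length estimate for curves that need not be self-contracted. It also shows that Nesterov's flow with friction $\alpha/t$, $\alpha>3$, has finite length for every $C^1$ convex function on $\mathbb R^n$ with a minimizer. This is known to fail for $\alpha=3$.

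**Key words.** continuous trajectory, convex programming, interior point method, finite length, self-contracted curve

**AMS subject classifications.** 90C25, 90C51, 37N40

## 1. Introduction

We study interior trajectories for the convex program

$$\min f(x)\quad\text{s.t.}\quad Ax=b,\quad x_c\ge0,\ c=1,\dots,k. \tag{P}$$

Here $x\in\mathbb R^n$, $0\le k\le n$, and $A$ has full row rank. The equality constraints may be absent. As in [17], $\mathbb R^n_{k+}$ and $\mathbb R^n_{k++}$ consist of the vectors whose first $k$ components are nonnegative and positive, respectively. Their intersections with $\{Ax=b\}$ are $\mathcal P^+$ and $\mathcal P^{++}$.

Gilbert, Gonzaga, and Karas [11] showed that the logarithmic central path of (P) can zigzag without converging, even when $f\in C^\infty$. Qian, Liao, Sun, and Zhu [17] obtained convergence by using entropy or power barriers together with a quadratic term in the free variables; see also [14]. On an example from [11] their paths still oscillate, with decreasing amplitude. In general the amplitudes need not be summable, as follows from a Tikhonov path of infinite length due to Bolte and Pauwels [6]. We ask which trajectories of this kind reach a solution after a finite distance, whatever the convex objective is.

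There are two established ways to prove finite length. The first uses a Kurdyka–Łojasiewicz inequality. Chen, Fan, and So [7] apply it to mirror flows with definable data. Smooth convex functions need not satisfy such an inequality [6].

The second applies to *self-contracted* curves, along which the distance to each later point is nonincreasing. Bounded curves with this property have finite length in Euclidean space [15, 8], in finite-dimensional normed spaces [19], and in many metric spaces [22]. A small relaxation of the property is allowed in [9]. This covers gradient flows and proximal or gradient methods with short steps [5, 12]. In $\mathbb R^n$ these results bound the ratio of length to diameter in terms of $n$. Theorem 10 shows that the family studied here admits no such bound.

Fix a barrier kernel $\phi$ and put

$$h(x)=\sum_{c\le k}\phi(x_c)+\frac12\sum_{c>k}x_c^2,\quad H=\nabla^2h(x),\quad D=H^{-1/2},\quad P_{AD}=I-DA^T(AD^2A^T)^{-1}AD.$$

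For $0\le\theta\le1$ and $t_0\ge0$, the *damped central paths* are the solutions of

$$\dot x=v(t,x):=-\big[I+\theta t\,DP_{AD}D\nabla^2f(x)\big]^{-1}DP_{AD}D\nabla f(x),\qquad x(t_0)=x^0\in\mathcal P^{++}. \tag{1}$$

The direction $v$ is the unique solution of the linear system

$$Av=0,\qquad [H+\theta t\nabla^2f(x)]v+\nabla f(x)\in\operatorname{range}A^T. \tag{2}$$

For $\theta=1$ and $\phi''(s)=s^{-2\gamma}$, $\frac12\le\gamma<1$, this is the ODE of [17], with their parameter $\gamma_1$ absorbed into $f$. For $\theta=0$ it is a Hessian gradient flow [2]. Without constraints and for $\theta>0$, it is a regularized Newton dynamics of Attouch and Svaiter [4] on another time scale.

To see the effect of $\theta$, rewrite (2) as

$$\frac d{dt}\big[\nabla h(x)+\theta t\nabla f(x)\big]+(1-\theta)\nabla f(x)\in\operatorname{range}A^T. \tag{3}$$

Thus $x(t)$ minimizes $h+\theta tf$ plus a linear term over the feasible set. That term is fixed when $\theta=1$, and it accumulates past gradients when $\theta<1$.

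Under Assumptions 1 and 2 below, our main result (Theorems 9 and 11) is that **the solutions of (1) have finite length for all problems (P) and all starting points if and only if**

$$\theta<1\quad\text{and}\quad\int_0^1\sqrt{\phi''(s)}\,ds<\infty. \tag{4}$$

Every barrier in [17] satisfies the integral condition. Hence an arbitrarily small damping gives all the paths of [17] finite length. Our bound grows like $(1-\theta)^{-1/2}$, and this order is sharp (Theorem 10). The development of algorithms from the ODE was left for future work in [17]. Theorem 12 gives one with finite-length iterates, for power barriers and small constant steps. Theorem 13 treats inertial flows and complements Ryu's Nesterov trajectory of infinite length [18].

Our starting point is a device in the proof of [17, Theorem 19], where the potential function is centered at a *later point of the path*. For $\theta>0$ that potential is a Bregman distance plus a term involving $f$, and the distance alone need not decrease. We show that such an extra term is harmless when it is controlled by the decrease of the potential. The overall plan is to extract a nearly orthogonal configuration from a long curve and exclude it by a Ramsey argument. Zolotov [22] used this plan for self-contracted curves in metric spaces. Our extraction is different, since we have no triangle inequality. Our pigeonhole step is of Erdős–Szekeres type [10].

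Throughout, $\|\cdot\|$ is the Euclidean norm, $\|v\|_x^2=v^T\nabla^2h(x)v$, and $B_F(y,x)=F(y)-F(x)-\nabla F(x)^T(y-x)$.

Section 2 collects properties of the paths and the barrier. Section 3 proves the general length estimate, and section 4 proves criterion (4). Section 5 treats Euler's method and inertial flows. Section 6 concludes.

## 2. Properties of the damped central paths

Whenever (P) or $h$ is discussed, we assume the following.

**Assumption 1.** The function $f$ is convex and $C^3$ on $\mathbb R^n_{k+}$, the set $\mathcal P^{++}$ is nonempty, and the optimal value $f^*$ is attained at some $x^*\in\mathcal P^+$.

**Assumption 2.** The kernel $\phi\in C^3(0,\infty)$ satisfies $\phi''>0$ and $\phi'(0+)=-\infty$. Moreover, $\phi''(s)$ is nonincreasing and $s^2\phi''(s)$ is nondecreasing.

Write $\phi_c=\phi$ for $c\le k$ and $\phi_c(s)=s^2/2$ for $c>k$. Then

$$B_h(y,x)=\sum_c d_c(y_c,x_c),\qquad d_c(y,x)=\int_x^y(y-s)\phi_c''(s)\,ds.$$

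Let $u_c$ be a primitive of $\sqrt{\phi_c''}$. For $S\subset\mathbb R^n_{k++}$, put

$$\operatorname{osc}S=\sum_c\sup_{x,y\in S}|u_c(x_c)-u_c(y_c)|.$$

We use the potential of [17] with the factor $\theta$ inserted:

$$V(t,x,y)=B_h(y,x)+\theta tB_f(y,x).$$

For a curve $x(t)$, define

$$G(t,y)=f(x(t))-f(y)+(1-\theta)B_f(y,x(t)),\qquad g_t(y)=\nabla f(x(t))^T(x(t)-y).$$

Since $g_t(y)=f(x(t))-f(y)+B_f(y,x(t))$, we have

$$G(t,y)\ge(1-\theta)g_t(y)\quad\text{and}\quad g_t(y)\ge B_f(y,x(t))\ge0\qquad\text{if }f(y)\le f(x(t)). \tag{5}$$

**Lemma 3.** *For $0\le\theta\le1$, system (1) has a unique solution $x:[t_0,\infty)\to\mathcal P^{++}$. It satisfies $\|\dot x\|_x^2\le-\frac d{dt}f(x)$ and $f(x(t))\to f^*$. For $y\in\mathcal P^{++}$,*

$$\frac d{dt}V(t,x(t),y)=-G(t,y). \tag{6}$$

*If $\phi(0+)$ is finite, then (6) holds for all $y\in\mathcal P^+$, and the solution is bounded.*

*Proof.* The matrix in (2) is positive definite, so $v$ is $C^1$ and there is a unique maximal solution. Multiplying (2) by $v$ gives the stated inequality. Multiplying it by $x-y$ gives

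$$\dot V=(x-y)^T[H+\theta t\nabla^2f]\dot x+\theta B_f(y,x)=-g_t(y)+\theta B_f(y,x),$$

which is (6).

Taking $y=x^0$ yields $B_h(x^0,x(t))\le(t-t_0)(f(x^0)-f^*)$. By Assumption 2, $d_c(y,s)\to\infty$ as $|s|\to\infty$. If $c\le k$ and $y>0$, the same holds as $s\downarrow0$. So on bounded time intervals the solution stays in a compact subset of $\mathcal P^{++}$, and it is global.

By (6), $\int_{t_0}^T(f(x(t))-f(y))\,dt\le V(t_0,x^0,y)$ for all $T$. Hence $\lim f(x(t))\le f(y)$ for every $y\in\mathcal P^{++}$, and the limit is $f^*$. If $\phi(0+)$ is finite, then (6) with $y=x^*$ bounds $B_h(x^*,x(t))$, and therefore bounds $x(t)$. ∎

The next lemma contains all that the length estimate needs from the barrier.

**Lemma 4.** *Fix $c$ and write $d=d_c$, $u=u_c$.*

*(i) For all $x,y$, we have $u(y)-u(x)\le\sqrt{2d(y,x)}$. If $y\le x$, then $\sqrt{2d(y,x)}\le u(x)-u(y)$.*

*(ii) If $y$ lies between $x$ and $z\ne x$, then*

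$$d(z,x)-d(z,y)\ge\frac{d(z,x)\sqrt{2d(y,x)}}{\max\{\sqrt{2d(z,x)},\,|u(z)-u(x)|\}}.$$

*Proof.* (i) The function $u$ is increasing and concave, so $u(y)-u(s)\le(y-s)u'(s)$. Both claims follow by comparing

$$d(y,x)=\int_x^y(y-s)u'(s)^2ds\quad\text{with}\quad\tfrac12(u(y)-u(x))^2=\int_x^y(u(y)-u(s))u'(s)\,ds.$$

(ii) First let $z\le y\le x$. The derivative of $d(z,s)$ with respect to $u(s)$ is $(s-z)\sqrt{\phi_c''(s)}$. It is nondecreasing for $s\ge z$, because for $c\le k$ it equals $(1-z/s)\sqrt{s^2\phi''(s)}$. So $d(z,\cdot)$ is convex in the variable $u$ on $[z,x]$, and

$$d(z,x)-d(z,y)\ge d(z,x)\,\frac{u(x)-u(y)}{u(x)-u(z)}.$$

Now apply (i).

Next let $x\le y\le z$, and put $w=\phi_c'(y)-\phi_c'(x)$. Then $d(z,x)=d(z,y)+d(y,x)+(z-y)w$. Since $\phi_c''$ is nonincreasing,

$$d(z,y)\le\tfrac12\phi_c''(y)(z-y)^2,\qquad d(y,x)\le\int_x^y(\phi_c'(s)-\phi_c'(x))\frac{\phi_c''(s)}{\phi_c''(y)}\,ds=\frac{w^2}{2\phi_c''(y)}.$$

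Thus $(z-y)w\ge2\sqrt{d(z,y)d(y,x)}$, which gives $\sqrt{d(z,x)}-\sqrt{d(z,y)}\ge\sqrt{d(y,x)}$. Hence $d(z,x)-d(z,y)\ge\sqrt{d(z,x)d(y,x)}$. ∎

## 3. A general length estimate

This section does not involve $f$, $A$, or $b$. Put $\delta(y,x)=\sqrt{B_h(y,x)}$. Suppose we are given points $x^0,\dots,x^N\in\mathbb R^n_{k++}$, numbers $\sigma_0\le\dots\le\sigma_N$, numbers $K(i,j)\ge0$ for $i\le j$, and $M\ge1$. Assume that for all $i<j$,

$$0\le E(i,j):=K(i,j)-\delta(x^j,x^i)-(\sigma_j-\sigma_i)\le M\,[K(i,j)-K(i+1,j)]. \tag{7}$$

In particular, $K(i,j)$ is nonincreasing in $i$. The numbers $\sigma_i$ will account for discretization errors.

For an interval $I=[p,q]$ of indices, let

$$L(I)=\sum_{p\le i<q}K(i,i+1),\qquad R(I)=\max_{p\le i<j\le q}K(i,j),\qquad O(I)=\operatorname{osc}\{x^i:i\in I\}.$$

All three are zero if $p=q$. For $\Lambda\ge1$, call $I$ *$\Lambda$-tight* if $L(I)>\Lambda R(I)$ while $L([i,q])\le\Lambda R([i,q])$ for $p<i\le q$. A $\Lambda$-tight interval has $R(I)>0$ and $L(I)\le2\Lambda R(I)$.

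**Lemma 5.** *Let $I=[p,q]$ and let $\Psi$ be nonincreasing on $[p,q+1]$. For intervals $J\subset I$, put $\Delta(J)=\Psi(\min J)-\Psi(\max J+1)$. If*

$$L(I)>\Lambda\,[R(I)+2O(I)+4\Delta(I)],$$

*then $I$ contains a $\Lambda$-tight interval $J$ with $O(J)+\Delta(J)\le4nR(J)$.*

*Proof.* Remove from $I$ its shortest final segment with $L>\Lambda R$, keeping the left endpoint of that segment. Repeat as long as possible. This produces consecutive $\Lambda$-tight intervals $J_\nu$ and a remainder with $L\le\Lambda R(I)$. Therefore

$$\sum_\nu R(J_\nu)\ge\frac{L(I)-\Lambda R(I)}{2\Lambda}>O(I)+2\Delta(I).$$

Let $J=[p',q']$ be one of these intervals. By Lemma 4(i) and (7), $u_c(x_c^j)-u_c(x_c^i)\le\sqrt2R(J)$ for $i<j$ in $J$. So the oscillation of $u_c$ on $J$ is at most $u_c(x_c^{p'})-u_c(x_c^{q'})+2\sqrt2R(J)$. The endpoint terms telescope when we sum over $\nu$. Also, $\sum_\nu\Delta(J_\nu)\le2\Delta(I)$. Hence

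$$\sum_\nu[O(J_\nu)+\Delta(J_\nu)]\le O(I)+2\Delta(I)+3n\sum_\nu R(J_\nu)<4n\sum_\nu R(J_\nu),$$

and some $J_\nu$ has the required property. ∎

**Theorem 6.** *There is a constant $C(n,M)$, independent of $\phi$, such that (7) implies*

$$\sum_{i<N}K(i,i+1)\le C(n,M)\Big[\max_{j\ge1}K(0,j)+\operatorname{osc}\{x^0,\dots,x^N\}\Big].$$

*Proof.* Put $\epsilon=1/(2000Mn^4)$, $m=2^{n2^n}+1$, and $\Lambda_l=(20/\epsilon)^{m+1-l}$. Suppose that the inequality fails with $C(n,M)=\Lambda_0$.

*Step 1: nested intervals.* We construct $\Lambda_l$-tight intervals $I_l=[p_l,q_l]$ and indices $s_l\in I_l$, for $l=1,\dots,m$. Write $R_l=R(I_l)$ and $\sigma_{N+1}=\sigma_N$. Let $\Delta_l$ be the function of Lemma 5 for

$$\Psi_l(i)=\epsilon^{-1}\Big[-\sigma_i+\sum_{j<l}K(i,s_j)\Big].$$

We require

$$O(I_l)+\Delta_l(I_l)\le4nR_l, \tag{8}$$

and, for $l<m$,

$$I_{l+1}\subset[p_l,s_l-1],\qquad K(i,s_l)\ge R_l/2\quad\text{for }i\in I_{l+1}. \tag{9}$$

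Since $\sigma_N-\sigma_0\le K(0,N)$, Lemma 5 applied to $[0,N]$ gives $I_1$.

Given $I_l$, let $r$ be the largest index with $L([r,q_l])\ge\Lambda_lR_l/2$. Then

$$L([p_l,r])>(\Lambda_l/2-1)R_l\ge\Lambda_lR_l/4.$$

In particular $r>p_l$, so tightness gives $R([r,q_l])\ge R_l/2$. By the monotonicity of $K$, there is $s_l\in(r,q_l]$ with $K(i,s_l)\ge R_l/2$ for all $i\le r$.

On $[p_l,r]$ we have $O+\Delta_{l+1}\le(4n+1/\epsilon)R_l$, and hence $R+2O+4\Delta_{l+1}\le5R_l/\epsilon$. Since $\Lambda_l/4=5\Lambda_{l+1}/\epsilon$, Lemma 5 gives $I_{l+1}\subset[p_l,r]$.

*Step 2: distances between the selected points.* Put $z^l=x^{s_l}$ and $\eta=4n\epsilon$. By (8), $\sigma$ and each $K(\cdot,s_j)$ with $j<l$ vary by at most $\eta R_l$ on $[p_l,q_l+1]$. Then (7) gives $E(s_l,s_j)\le M\eta R_l$. Together with (9), this yields

$$R_j/3\le\delta(z^j,z^l)\le R_j\qquad(j<l). \tag{10}$$

For $j<i<l$, both $s_l$ and $s_i$ lie in $I_i$, and $s_l<s_i$. Thus

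$$\delta(z^j,z^l)-\delta(z^j,z^i)\le K(s_l,s_j)-K(s_i,s_j)+E(s_i,s_j)\le2M\eta R_i=\frac{R_i}{250n^3}. \tag{11}$$

*Step 3: a monotone triple.* Color each pair $j<l$ by two data. The first is the sign vector of $z^j-z^l$, with zero counted as positive. The second is an index $c$ maximizing $d_c(z^j_c,z^l_c)$. There are $n2^n$ colors.

Attach to each $j$ the set of colors of the pairs $(j,l)$ with $l>j$. By the choice of $m$, two indices $j<i$ receive the same set. So there is $l>i$ such that $(j,i)$ and $(i,l)$ have the same color.

Every coordinate of $z^i$ then lies between the corresponding coordinates of $z^l$ and $z^j$. Hence every coordinate makes a nonnegative contribution to $B_h(z^j,z^l)-B_h(z^j,z^i)$. For the common index $c$, (10) gives

$$d_c(z^j_c,z^l_c)\ge d_c(z^j_c,z^i_c)\ge\frac{R_j^2}{9n},\qquad d_c(z^i_c,z^l_c)\ge\frac{R_i^2}{9n}.$$

Apply Lemma 4(ii) with $(x,y,z)=(z_c^l,z_c^i,z_c^j)$. Its denominator is at most $4nR_j$, by (8) and (10). We obtain

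$$\delta(z^j,z^l)-\delta(z^j,z^i)\ge\frac1{2R_j}\cdot\frac{R_j^2}{9n}\cdot\frac{R_i}{3\sqrt n}\cdot\frac1{4nR_j}=\frac{R_i}{216n^{5/2}}.$$

This contradicts (11). ∎

We will use the estimate in the following differential form.

**Theorem 7.** *Let $t_0\le\tau_0\le t_1\le\dots\le t_N\le\tau_N$, let $y^0,\dots,y^N\in\mathbb R^n_{k++}$, and let $M\ge1$. For $1\le j\le N$, let $W_j\ge0$ be Lipschitz on $[t_0,\tau_j]$. Let $G_j,\rho\ge0$ be integrable. Suppose that*

$$\dot W_j\le-G_j+2\rho\sqrt{W_j}\ \text{ a.e.},\qquad 0\le W_j(\tau_i)-B_h(y^j,y^i)\le M\int_{t_i}^{t_{i+1}}G_j\quad(i<j).$$

*Then*

$$\sum_{j=1}^N\Big(\int_{t_{j-1}}^{\tau_j}G_j\Big)^{1/2}\le C'(n,M)\Big[\max_j\sqrt{W_j(t_0)}+\operatorname{osc}\{y^0,\dots,y^N\}+\int_{t_0}^{\tau_N}\rho\Big].$$

*Proof.* Put $\kappa_j(t)=\sqrt{W_j(t)}+2\int_t^{\tau_j}\rho$. For $t\le t'$, write $\beta=\kappa_j(t)-\kappa_j(t')$. Integrating the derivative of $\sqrt{W_j+\varepsilon}$ and letting $\varepsilon\downarrow0$ gives

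$$\beta\ge\int_t^{t'}\rho,\qquad\int_t^{t'}G_j\le2\beta\max_{[t,t']}\sqrt{W_j}\le2\kappa_j(t)^2. \tag{12}$$

The first inequality shows that $\kappa_j$ is nonincreasing and that $|\sqrt{W_j(t)}-\sqrt{W_j(t')}|\le\beta$.

Set $K(i,j)=\kappa_j(t_i)$ and $\sigma_i=2\int_{t_0}^{\tau_i}\rho$. For $i<j$, let $\beta=K(i,j)-K(i+1,j)$ and $w=\sqrt{W_j(\tau_i)}$. Then

$$E(i,j)=[\kappa_j(t_i)-\kappa_j(\tau_i)]+[w-\delta(y^j,y^i)].$$

Both brackets are nonnegative, and the first is at most $\beta$. If $w\le\beta$, so is the second. Otherwise the second is at most

$$\frac Mw\int_{t_i}^{t_{i+1}}G_j\le\frac{2M\beta(w+\beta)}w\le4M\beta.$$

So (7) holds for the points $y^i$, with constant $1+4M$. By (12), $\int_{t_{j-1}}^{\tau_j}G_j\le2K(j-1,j)^2$. Theorem 6 now applies. ∎

## 4. Length of the damped central paths

For a curve $x(\cdot)$ starting at $x^0$ at time $t_0$, let $\Gamma$ be its image and put

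$$\mathcal R^2=\sup_{y\in\Gamma}\big[B_h(y,x^0)+t_0\nabla f(x^0)^T(x^0-y)\big].$$

We first treat approximate trajectories, which are needed in section 5.

**Lemma 8.** *Let $0\le\theta<1$ and $t_0>0$. Let $x:[t_0,\infty)\to\mathcal P^{++}$ be continuous and piecewise $C^1$, and let $\rho\ge0$ be integrable. Suppose that for every $s$, with $y=x(s)$, and almost every $t\le s$,*

$$\|\dot x\|_x^2\le-2\frac d{dt}f(x),\qquad\frac d{dt}V(t,x(t),y)\le-G(t,y)+2\rho(t)\sqrt{V(t,x(t),y)}. \tag{13}$$

*Then, with $C_n$ depending only on $n$,*

$$\int_{t_0}^\infty\|\dot x\|_x\,dt\le\frac{C_n}{\sqrt{1-\theta}}\Big[\mathcal R+\operatorname{osc}\Gamma+\int_{t_0}^\infty\rho\Big].$$

*Proof.* Put $t_i=t_0e^{i/(1-\theta)}$. Then $(1-\theta)\,dt/t$ is a probability measure on $[t_i,t_{i+1}]$. The affine functions $y\mapsto tg_t(y)$, for $t\in[t_i,t_{i+1}]$, form a compact subset of a space of dimension $n+1$. By Carathéodory's theorem, their mean is a convex combination of $n+2$ of them. Let $\tau_i$ be the time with the largest weight.

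If $y=x(s)$ with $s\ge t_{i+1}$, all these functions are nonnegative at $y$, by (5). Therefore

$$\tau_ig_{\tau_i}(y)\le(n+2)(1-\theta)\int_{t_i}^{t_{i+1}}g_t(y)\,dt\le(n+2)\int_{t_i}^{t_{i+1}}G(t,y)\,dt. \tag{14}$$

The time $\tau_i$ does not depend on $y$.

Take $y^j=x(\tau_j)$, $W_j(t)=V(t,x(t),y^j)$, and $G_j=G(\cdot,y^j)$. By (5) and (14), Theorem 7 applies with $M=n+2$, and $W_j(t_0)\le\mathcal R^2$.

The Cauchy–Schwarz inequality, (13), integration by parts, and (14) give

$$\begin{aligned}\Big(\int_{\tau_{j-1}}^{\tau_j}\|\dot x\|_x\Big)^2&\le\frac2{1-\theta}\int_{\tau_{j-1}}^{\tau_j}t\|\dot x\|_x^2\\&\le\frac4{1-\theta}\Big[\tau_{j-1}\big(f(y^{j-1})-f(y^j)\big)+\int_{\tau_{j-1}}^{\tau_j}\big(f(x)-f(y^j)\big)\Big]\\&\le\frac{4(n+3)}{1-\theta}\int_{t_{j-1}}^{\tau_j}G_j.\end{aligned}$$

Theorem 7 bounds the sum of the square roots. On the remaining interval $[t_0,\tau_0]$, the corresponding bracket is at most $\mathcal R^2+2(\mathcal R+2\int\rho)^2$, by (12) applied to $V(t,x(t),y^0)$. ∎

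**Theorem 9.** *Let $0\le\theta<1$. Every bounded solution of (1) satisfies*

$$\int_{t_0}^\infty\|\dot x\|_x\,dt\le\frac{C_n}{\sqrt{1-\theta}}\,(\mathcal R+\operatorname{osc}\Gamma). \tag{15}$$

*If $\int_0^1\sqrt{\phi''}<\infty$, then every solution of (1) is bounded and has finite length in both $\|\cdot\|_x$ and $\|\cdot\|$. It converges to an optimal solution of (P).*

*Proof.* For $t_0>0$, inequality (15) follows from Lemmas 3 and 8 with $\rho=0$. For $t_0=0$, apply it on $[\varepsilon,\infty)$ and let $\varepsilon\downarrow0$.

If the integral is finite, then $\int_0^1s\phi''\le\sqrt{\phi''(1)}\int_0^1\sqrt{\phi''}<\infty$. So $\phi(0+)$ is finite, and the solution is bounded by Lemma 3. Now $h$ and all $u_c$ are bounded on bounded sets, so the right side of (15) is finite. On bounded sets, $\|v\|$ is at most a constant times $\|v\|_x$. The limit is optimal by Lemma 3. ∎

If (4) holds, $t_0=0$, and $\mathcal P^+$ is bounded, then (15) bounds the length uniformly over all objectives. We next show that the dependence on $\theta$ cannot be improved.

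**Theorem 10.** *Let $\theta<1$ and $N=\lfloor1/(200(1-\theta))\rfloor\ge2$. There is a $C^\infty$ convex function of two free variables, attaining its minimum, whose trajectory from $t_0=0$, $x^0=0$ stays in $\{\|x\|\le4\}$ and has length at least $\sqrt{N/72}$.*

*Proof.* Put $a=(8N)^{-1/2}$. Choose a $C^\infty$ convex function $\chi$ that vanishes exactly on $(-\infty,0]$ and has $\chi'=1$ on $[1/(4N),\infty)$. Let

$$f=\sum_{j=1}^N4^{-j}\chi(\ell_j),\qquad\ell_j(x)=1+j/N-x_1-(-1)^jax_2.$$

The point $(2,0)$ is a minimizer, so (6) gives $\|x(t)-(2,0)\|\le2$.

Write $w(t)=-\nabla f(x(t))$. Then $0\le w_1\le1$ and $|w_2|\le aw_1$. By (3),

$$x=\theta tw+\zeta,\qquad\zeta=(1-\theta)\int_0^tw.$$

Hence $|x_2|\le ax_1$, and $|ax_2|\le1/(4N)$ whenever $x_1\le2$.

Since $f(x(t))\to0$, each $j\le N$ has a first time $s_j$ at which $x_1=1+(j-\frac12)/N$. At that time $w=\sum_{i\ge j}4^{-i}(1,(-1)^ia)$. So $w_1\ge4^{-j}$ and $(-1)^jw_2\ge aw_1/2$.

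For $t\le s_N$ we have $tw_1\le x_1/\theta\le4$. Thus $s_N\le4^{N+1}$, and on $[0,s_N]$,

$$\zeta_1\le(1-\theta)\big(1+4(N+1)\ln4\big)\le1/20.$$

It follows that $(-1)^jx_2(s_j)\ge a(\frac{19}{40}-\frac1{20})\ge a/3$. The length is at least $2(N-1)a/3\ge\sqrt{N/72}$. ∎

Both conditions in (4) are necessary.

**Theorem 11.** *Let $t_0\ge0$. In each of the following cases there is a problem satisfying Assumption 1 for which a solution of (1) has infinite Euclidean length.*

*(i) $\theta=1$.*

*(ii) $0\le\theta<1$ and $\int_0^1\sqrt{\phi''}=\infty$. Here one can take $n=2$, $k=1$, and $f\in C^\infty(\mathbb R^2)$.*

*Proof of (i).* Bolte and Pauwels [6, section 5.4] give a coercive $C^3$ convex function $F$ on $\mathbb R^2$ for which $\arg\min(F+r\|\cdot\|^2)$, $0<r<1$, has infinite length. With $r=1/(2t)$, this path satisfies $x+t\nabla F(x)=0$. It is therefore $C^1$ for $t\in[0,\infty)$ and solves (3) with $\theta=1$. Start (1) at its point for $t=t_0$. Nonnegative variables that do not occur in the objective may be added.

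*Proof of (ii).* We use no equality constraints.

*Step 1: a zigzag.* Put $\omega_j=2^{-j}\sqrt{\phi''(2^{-j})}$. Then $\omega_j/2\le\omega_{j+1}\le\omega_j$ and $\sum\omega_j=\infty$. Let

$$a_j=\omega_j/10,\qquad p^j=(2^{-j},(-1)^ja_j),\qquad S_j=[0,\tfrac32 2^{-j}]\times[-2a_j,2a_j].$$

For points $q^j$ near $p^j$, define $w^j=\nabla h(q^{j-1})-\nabla h(p^j)$ and $\ell_j(x)=(w^j)^T(x-p^j)$. We need the following for all $j\ge1$:

- (a) $\ell_j<0$ on $S_{j+1}$;
- (b) $(w^j)^TH^{-1}w^{j+1}>0$ wherever $x_1\ge2^{-j-1}$;
- (c) $w^j$ and $w^{j+1}$ are linearly independent.

If $q^j=p^j$ for all $j$, then $w_1^j\ge2^{j-1}\omega_j^2$ and $0<(-1)^{j-1}w_2^j\le3a_j$. This gives (c), and both (a) and (b) follow from $\omega_j^2/8>9a_j^2$. It suffices to check (b) at $x_1=2^{-j-1}$, so all three conditions are open. They therefore hold whenever each $q^j$ lies in a suitable open neighborhood $U_j$ of $p^j$. We take

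$$U_j\subset S_j\cap\{x_1>2^{-j-1},\ |x_2-p_2^j|<a_j/2\}.$$

*Step 2: adding one turn.* Let $\chi$ be $C^\infty$ and convex, vanishing exactly on $(-\infty,0]$. We construct $f_j=\sum_{i\le j}\epsilon_i\chi(\ell_i)$ so that its trajectory from $p^0$ converges to a point $q^j\in U_j$. Begin with $f_0=0$ and $q^0=p^0$. Given $f_j$, we show that every sufficiently small $\epsilon_{j+1}>0$ works. When $j=0$, omit everything below that involves $\mu$, $m_0$, or $\ell_0$.

By (a), $\min f_j=0$, so $\ell_j(q^j)\le0$. Introduce coordinates by

$$X(\mu,\lambda)=(\nabla h)^{-1}\big(\nabla h(q^j)-\mu w^j-\lambda w^{j+1}\big).$$

For $0\le\lambda\le1$, the point $X(0,\lambda)$ lies coordinatewise between $q^j$ and $p^{j+1}=X(0,1)$. By (a) and (b), there is a closed rectangle $\Pi$, containing $\{0\}\times[0,1]$ in its interior, with two properties. First, $\ell_i\circ X<0$ on $\Pi$ for $i<j$. Second, the partial derivatives of $\ell_j\circ X$ and $\ell_{j+1}\circ X$ on $\Pi$ lie in some interval $[-c_2,-c_1]$ with $c_1>0$. Put $C=2c_2/c_1$.

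Write $m_i(t)=\epsilon_i\chi'(\ell_i(x(t)))$. Along the trajectory of $f_j$, we have $g_t(p^{j+1})\ge m_j(t)|\ell_j(p^{j+1})|$. By (5) and (6), $m_j$ is integrable, so $\liminf tm_j(t)=0$.

Fix a small $\eta>0$. Choose a suitable large $T$, and then take $\epsilon_{j+1}$ small. By continuous dependence, the trajectory of $f_{j+1}$ has $|\mu|$, $|\lambda|$, $Tm_j$, and $Tm_{j+1}$ all below $\eta$ at time $T$. While its coordinates remain in $\Pi$, equation (3) gives

$$\mu(t)=\mu(T)+\theta[tm_j(t)-Tm_j(T)]+(1-\theta)\int_T^tm_j,$$

and the same formula for $\lambda$ with $m_{j+1}$. Hence $\mu,\lambda\ge-2\eta$.

If $\mu>C\eta$, then $\ell_j<0$, so $\mu$ is locally constant. Thus $\mu\le C\eta$ throughout. In the same way, $\lambda\le1+C\eta$. For small $\eta$, the trajectory therefore never leaves the compact set $X(\Pi)\subset\mathcal P^{++}$.

By (15) it converges, and its limit $q^{j+1}$ satisfies $\ell_{j+1}\le0$ by Lemma 3. This forces $\lambda\ge1-C^2\eta$ at the limit. So $q^{j+1}\in U_{j+1}$ if $\eta$ is small.

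*Step 3: the limit function.* Choose increasing times $T_j$ at which the trajectory of $f_j$ lies in $U_j$. Take $\epsilon_{j+1}$ so small that the trajectory of $f_{j+1}$ lies in $U_i$ at time $T_i$ for all $i\le j$. Also require the new term to have $C^j$ norm at most $2^{-j}$ on the ball of radius $j$.

Then $f=\lim f_j$ is $C^\infty$, convex, and nonnegative, and $f(0)=0$. By continuous dependence, its trajectory lies in the closure of $U_i$ at each time $T_i$. The variation of $x_2$ is at least $\sum a_i/2=\infty$. ∎

## 5. Euler's method and inertial trajectories

Each step of Euler's method for (1) requires one solution of the linear system (2).

**Theorem 12.** *Let $\phi''(s)=s^{-2\gamma}$ with $\frac12<\gamma<1$, let $0<\theta<1$, and let $t_0>0$. In addition to Assumption 1, let $f$ be convex and $C^3$ on $\mathbb R^n$. There is $\eta_0>0$, depending on the data and on $x^0$, such that for $0<\eta\le\eta_0$ the iterates*

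$$x^{l+1}=x^l+\eta\,v(t_l,x^l),\qquad t_l=t_0+l\eta,$$

*stay in $\mathcal P^{++}$, satisfy $\sum_l\|x^{l+1}-x^l\|<\infty$, and converge to an optimal solution.*

*Proof.* By the KKT conditions, there is $z\in\nabla f(x^*)+\operatorname{range}A^T$ with $z\ge0$, $z^Tx^*=0$, and $z_c=0$ for $c>k$. For feasible $x$,

$$e(x):=f(x)-f^*=z^Tx+B_f(x,x^*).$$

The function $B_f(\cdot,x^*)$ is nonnegative and $C^2$ on $\mathbb R^n$. So $\|\nabla f(x)-\nabla f(x^*)\|^2\le Ce(x)$ on bounded feasible sets. Below, constants do not depend on $l$ or on $\eta\le1$.

Let $x(t)$ be the polygonal interpolant, and put $\Phi(t)=V(t,x(t),x^*)+\frac12te(x(t))$. We prove by induction that $x(t)\in\mathcal P^{++}$ and $\Phi(t)\le\Phi(t_0)+1$. Assume this on $[t_0,t_l]$. On that interval, $\|x(t)\|\le C$ and $e(x(t))\le C/t$.

*Step 1: the direction.* Let $(t,x)=(t_i,x^i)$ with $i\le l$, and put

$$p=-\nabla f(x)^Tv=v^THv+\theta t\,v^T\nabla^2f(x)v.$$

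Then $\|v\|^2\le Cp$ and $\|\nabla^2f(x)v\|^2\le Cp/t$. Since $\|Dz\|\le C(z^Tx)^\gamma\le C\sqrt e$, we get

$$p=-(z+\nabla f(x)-\nabla f(x^*))^Tv\le C\sqrt{ep}.$$

Hence $tp\le C$.

The matrices $Q=I-A^T(AD^2A^T)^{-1}AD^2$ are bounded uniformly over positive diagonal $D$ [20]. By (2),

$$Hv=-Q(\nabla f+\theta t\nabla^2f\,v),\qquad\text{so}\qquad\|Hv+Qz\|\le C(\sqrt e+\sqrt{tp}).$$

In particular, $\|Hv\|\le C$. For $c\le k$, we have both $|(Qz)_c|\le C$ and $x_c^\gamma|(Qz)_c|\le\|P_{AD}Dz\|\le C(z^Tx)^\gamma$. Interpolating between these two bounds gives

$$w:=\max_{c\le k}\frac{|v_c|}{x_c}=\max_{c\le k}x_c^{2\gamma-1}|(Hv)_c|\le C\big[(z^Tx)^{2\gamma-1}+\sqrt e+\sqrt{tp}\big]\le C. \tag{16}$$

For small $\eta$, the segment from $x^i$ to $x^{i+1}$ therefore lies in $\mathcal P^{++}$. On it, $\frac d{dt}f\le-\frac34p$ and $\|\dot x\|_x^2\le\frac32p$. This gives the first inequality of (13).

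*Step 2: the residual.* On this segment, (3) holds up to a residual $r+r'$. Here $r$ is the change in $Hv$ since the node, and $r'$ is the change in $\theta t\nabla^2f\,v+\nabla f$. We have $r_c=0$ for $c>k$. With $t,x,p,w$ evaluated at the node, Taylor's formula gives

$$|r_c|\le C\eta w|(Hv)_c|\le C\eta w^2x_c^{1-2\gamma}\quad(c\le k),\qquad\|r'\|\le C\eta\big(tp+\sqrt{p/t}\big)\le C\eta(tp+t^{-2}). \tag{17}$$

In particular, $\|r+r'\|\le C\eta$. Integrating (3) shows that, at every node up to $t_l$, the vector $\nabla h(x)+tz$ is within $C(\sqrt t+\eta t)$ of $\operatorname{range}A^T$.

By Hoffman's error bound [13], there is $\bar x\in\mathcal P^+$ with $z^T\bar x=0$ and $\|\bar x-x\|\le Cz^Tx$. On bounded sets, $h$ is Hölder continuous with exponent $2-2\gamma$. Hence

$$(t-C\sqrt t-C\eta t)\,z^Tx\le\nabla h(x)^T(\bar x-x)\le h(\bar x)-h(x)\le C(z^Tx)^{2-2\gamma}.$$

For small $\eta$ this gives $(z^Tx)^{2\gamma-1}\le C/t$, the bound being trivial for bounded $t$. By (16), $w^2\le C\pi$, where $\pi:=t^{-2}+e+tp\le C$. We regard $\pi$ as constant on each segment.

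*Step 3: the potential.* For $c\le k$, bounded $x_c$, and $y_c\ge0$,

$$|y_c-x_c|\,x_c^{1-2\gamma}\le C\big(d_c+\sqrt{d_c}\big),\qquad d_c=d_c(y_c,x_c).$$

Indeed, $(y_c-x_c)^2x_c^{-2\gamma}\le Cd_c$ if $y_c\le2x_c$, and $(y_c-x_c)x_c^{1-2\gamma}\le Cd_c$ otherwise. So, for $y$ in a bounded subset of $\mathcal P^+$, (17) yields

$$\frac d{dt}V(t,x(t),y)=-G(t,y)+(x(t)-y)^T(r+r')\le-G(t,y)+C\eta\pi\,(V+\sqrt V). \tag{18}$$

Take $y=x^*$. By Gronwall's inequality, $V\le C$ also on $[t_l,t_{l+1}]$. On each segment, convexity gives $e(x(t))\ge e(x^i)-\eta p$. In terms of node values, we obtain for small $\eta$

$$\dot\Phi\le-\tfrac12e-\tfrac38tp+C\eta\pi\le-\tfrac14(e+tp)+C\eta t^{-2}.$$

Thus $\Phi\le\Phi(t_0)+C\eta$ on $[t_0,t_{l+1}]$, which closes the induction. The same inequality shows that $\int_{t_0}^\infty\pi<\infty$.

Finally, take $y=x(s)$ in (18). For $t\le s$ we have $G\ge0$, so Gronwall's inequality bounds $V$ uniformly in $t$ and $s$. Hence (13) holds with $\rho=C\pi$, and Lemma 8 gives finite length. The limit is optimal because $e\le C/t$. ∎

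Theorem 7 also applies to the heavy ball equation and to Nesterov's flow [21]. In the cases below, convergence is known [1, 3, 16], and the first differential inequality in the proof is adapted from that literature. Ryu [18] showed that the length can be infinite for $a(t)=3/t$, so the strict inequality $\alpha>3$ is needed.

**Theorem 13.** *Let $f$ be convex and $C^1$ on $\mathbb R^n$, with a minimizer $x^*$. Let either $a(t)=\alpha>0$, or $a(t)=\alpha/t$ with $\alpha>3$. Then every $C^2$ solution of*

$$\ddot x+a(t)\dot x+\nabla f(x)=0,\qquad t\ge t_0>0,$$

*has finite length.*

*Proof.* The energy $\mathcal E=f(x)+\frac12\|\dot x\|^2$ satisfies $\dot{\mathcal E}=-a\|\dot x\|^2$. Fix $s$, and put $y=x(s)$ and $\psi=\frac12\|x-y\|^2$. By convexity and $f(y)\le\mathcal E(s)$,

$$\ddot\psi+a\dot\psi\le\tfrac32\|\dot x\|^2-(\mathcal E(t)-\mathcal E(s))\qquad(t\le s).$$

We change the time variable as follows.

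- If $a=\alpha$, put $r=t$, $F=\mathcal E(t)-\mathcal E(s)$, $c_1=\alpha$, and $c_3=1$.
- If $a=\alpha/t$, put $r=\ln t$, $F=t^2(\mathcal E(t)-\mathcal E(s))$, $c_1=\alpha-1$, and $c_3=1-3/\alpha$.

Let $c_2=3/(2\alpha)$, let primes denote $d/dr$, and let $r_0$ correspond to $t_0$. In both cases,

$$\psi''+c_1\psi'\le-c_2F'-c_3F,\qquad F\ge0,\qquad F'\le2F,\qquad0<\kappa:=c_3/c_2<c_1.$$

Define $\xi$ by $\xi'+c_1\xi=c_2F$ and $\xi(r_0)=\xi_0$. Put $W=\psi+\xi$ and $q=W'+\kappa\xi$. Then

$$q'+c_1q\le0,\qquad q(r_0)=\psi'(r_0)+c_2F(r_0)-(c_1-\kappa)\xi_0.$$

For large $\xi_0$, it follows that $W'\le-\kappa\xi\le0$.

The same argument with $(x^*,f(x^*))$ in place of $(y,\mathcal E(s))$ shows that the trajectory is bounded. So one value of $\xi_0$ serves for all $s$. Enlarge it so that $\xi\ge c_2F/(c_1+2)$ at $r_0$ for all $s$. This inequality persists because $F'\le2F$.

Put $r_i=r_0+i$, and let $\xi_j,F_j,W_j$ correspond to the point $y^j$ reached at $r=r_j$. Since $\xi_j'\ge-c_1\xi_j$, we have $\xi_j(r_i)\le e^{c_1}\int_{r_i}^{r_{i+1}}\xi_j$ for $i<j$. Theorem 7 therefore applies with $h=\frac12\|\cdot\|^2$, $\rho=0$, $t_i=\tau_i=r_i$, and $G_j=\kappa\xi_j$. It gives $\sum_j\sqrt{F_j(r_{j-1})}<\infty$.

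The energy identity gives $\int_{r_{j-1}}^{r_j}\|x'\|^2dr\le e^2F_j(r_{j-1})/\alpha$. The Cauchy–Schwarz inequality completes the proof. ∎

## 6. Concluding remarks

Within the family (1), finite length for all problems is decided by condition (4). The paths of [17] use suitable barriers and lie exactly at the critical Hessian weight. Boundedness of the barrier near zero, which is used in [17] to obtain convergence, does not suffice. A kernel with $\phi''(s)=(s\ln s)^{-2}$ near zero is bounded there but violates (4).

The constant $C_n$ given by our proof is triply exponential in $n$, and we do not know its true growth. Theorem 12 gives no polynomial complexity bound and does not cover the entropy barrier. Whether a method with steps proportional to $t$ can keep the length finite remains open.
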